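\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Gr}{\mathfrak{G}}

\title[Learning Linearly Embedded Graphs: A Short Proof]{Learning Linearly Embedded Graphs: A Short Proof of Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stratified space learning, graph reconstruction, noisy samples}

\begin{document}

\begin{abstract}
Bokor, Turner and Williams gave an algorithm that recovers a linearly embedded graph from an $\varepsilon$-sample by inspecting neighbourhoods at a scale $R\ge 12\varepsilon$. We give a short, self-contained proof of its correctness. One hypothesis has to be corrected: the derivation of the angle bound at degree $2$ vertices contains a sign error, and we give a counterexample to the theorem as printed. With that correction, our proof covers the original algorithm for all $R\ge12\varepsilon$. Under the printed hypotheses, it gives the theorem unchanged for $R\ge150\varepsilon$, and the same conclusion for all $R\ge12\varepsilon$ once one local test is added to the algorithm.
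\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many point clouds lie near a space that branches, ends or turns a corner, and so fall outside the scope of manifold learning. Stratified spaces allow such features, and graphs with straight edges are the first examples. For them, the basic task is to read off the vertices, the edges and the incidences from a noisy sample.

Bendich, Wang and Mukherjee \cite{BWM} use local homology to group samples by stratum. Aanjaneya et al.\ \cite{ACC} reconstruct metric graphs by counting clusters in a shell around each sample. This method was analysed for Euclidean samples by Lecci, Rinaldo and Wasserman \cite{LRW}, and recently by Zhao et al.\ \cite{ZCSN}. These reconstructions are up to homeomorphism, so they do not detect vertices of degree $2$.

The closest earlier work is that of Bokor, Turner and Williams \cite{BTW}, which develops an algorithm of Bokor et al.\ \cite{BGHRT}. An inner product test detects degree $2$ vertices, and the main theorem \cite[Theorem 4.7]{BTW} states that the resulting clusters correspond to the vertices and edges of the graph. Bokor Bleile \cite{B} extends the method to $2$-complexes, under stronger separation hypotheses. We know of no shorter proof of that theorem than the original. All our references to \cite{BTW} are to the arXiv version.

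We use the setting of \cite{BTW}.

\begin{definition}[Embedded graph and sample]
A \emph{linearly embedded graph} $|G|\subset\mathbb R^n$ realises a finite simple graph $G$ by distinct points and closed segments, which meet only at common endpoints. An \emph{$\varepsilon$-sample} of $|G|$ is a finite set $P\subset\mathbb R^n$ at Hausdorff distance at most $\varepsilon$ from $|G|$. Its elements are called \emph{samples}.
\end{definition}

Our aim is a simpler proof of the main theorem of \cite{BTW}. As printed, however, that theorem is false for $R=12\varepsilon$ and $R=13\varepsilon$ (Proposition \ref{prop:counter}), so either the angle bound at degree $2$ vertices or the algorithm must change. We treat both options, and obtain the full conclusion with the original constants for:
\begin{enumerate}
\item the original algorithm and all $R\ge12\varepsilon$, under a corrected angle bound which admits every angle that the estimate in \cite{BTW} supports (Theorem \ref{thm:main});
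\item the original algorithm and the printed hypotheses, when $R\ge150\varepsilon$ (Theorem \ref{thm:printed}(a));
\item the printed hypotheses and all $R\ge12\varepsilon$, with one extra test (Theorem \ref{thm:printed}(b)).
\end{enumerate}

The simplification comes from asking which samples have to be marked as vertices. We need one at each vertex, and one from each close pair that would join two different edges. We call these samples \emph{anchors}. The clustering succeeds for any marked set that contains the anchors and stays near them. An anchor at a degree $2$ vertex is close to both edges, so a single estimate handles degree $1$, acute angles and obtuse angles together. One connectedness lemma replaces the explicit chains of samples in \cite{BTW}.

Section \ref{sec:lemmas} contains three geometric lemmas. Section \ref{sec:local} relates the local test to the anchors, and Section \ref{sec:alg} completes the proof. Section \ref{sec:angle} is needed only for the statements about the printed angle bound.

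Everything is invariant under scaling, so \emph{from now on $\varepsilon=1$ and $R\ge12$}. Balls $B_s(x)$ are closed, and $S(p)=\{x: R-1\le\|x-p\|\le R+1\}$. For a finite set $X$, the graph $\Gr_s(X)$ joins points of $X$ at distance at most $s$. For $K\subset|G|$, we write
\[
P_K=\{p\in P: B_1(p)\cap K\neq\emptyset\}.
\]
We also fix
\[
D=\frac{R-1}{2},\qquad r=\frac{3R}{2}+2,\qquad T=-R^2+2R+7=8-(R-1)^2 .
\]

\section{Three Geometric Lemmas}\label{sec:lemmas}

The first lemma is the standard fact that a finite closed cover of a connected set has a connected nerve. Connectivity at this threshold is also used in \cite{BGHRT}.

\begin{lemma}\label{lem:chain}
If $K\subset|G|$ is connected, then so is $\Gr_2(P_K)$.
\end{lemma}

\begin{proof}
Otherwise $P_K$ splits into two non-empty parts more than $2$ apart. Their closed $1$-neighbourhoods are disjoint, cover $K$, and both meet $K$.
\end{proof}

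The second is a form of \cite[Lemma 2.3]{BTW}, with essentially the same proof. For $d\ge 2$, put
\[
\varphi(d)=2\arcsin\frac{3}{2d}+2\arcsin\frac1d .
\]

\begin{lemma}\label{lem:sep}
Let edges $e,e'$ meet at $v$ at an angle of at least $\varphi(d)$. Let $x\in P_e$ and $y\in P_{e'}$ be at distances $s,t\ge d$ from $v$. Then $\|x-y\|\ge3$, and the inequality is strict unless $s=t=d$.
\end{lemma}

\begin{proof}
Seen from $v$, each of $x,y$ is within an angle $\arcsin(1/d)$ of its edge. So $\omega=\angle xvy\ge2\arcsin\frac3{2d}$, and
\[
\|x-y\|^2=(s-t)^2+4st\sin^2(\omega/2)\ge 9st/d^2 .\qedhere
\]
\end{proof}

The third takes the place of \cite[Lemma 2.2]{BTW}. Its first step, adding two arcsines to the angle, appears in \cite[Section 2]{BGHRT} for a fixed scale and a different test. Put
\[
L(\alpha)=(R+1)^2\cos\alpha-7(R+1)\sin\alpha .
\]

\begin{lemma}\label{lem:angle}
Let $\alpha\in[\pi/2,\pi]$, and take two rays from the origin at an angle of at most $\alpha$. If $y,z\in S(0)$ are within $2$ of the first ray and within $5$ of the second respectively, then $\langle y,z\rangle\ge L(\alpha)$.
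\end{lemma}

\begin{proof}
The angle $\omega$ between $y$ and $z$ exceeds $\alpha$ by at most $\delta=\arcsin\frac2{\|y\|}+\arcsin\frac5{\|z\|}<\frac\pi2$. Since $\cos\alpha\le0$, the addition formulas give
\[
\cos\omega\ge\cos\alpha-\sin\alpha\sin\delta\ge\cos\alpha-\Big(\frac2{\|y\|}+\frac5{\|z\|}\Big)\sin\alpha .
\]
Multiply by $\|y\|\|z\|$ and use $\|y\|,\|z\|\le R+1$.
\end{proof}

\section{Local Structure and Anchors}\label{sec:local}

We recall the local test of \cite[Definitions 3.3--3.5]{BTW}.

\begin{definition}[Local structure]\label{def:type}
A sample $p$ has \emph{edge type} if either
\begin{enumerate}
\item $\Gr_3(P\cap B_{R+1}(p))$ is disconnected, or
\item $\Gr_3(P\cap S(p))$ has exactly two components, and their averages $q_1,q_2$ satisfy $\langle q_1-p,q_2-p\rangle\le T$.
\end{enumerate}
Otherwise $p$ has \emph{vertex type}.
\end{definition}

The following conditions are in force throughout. They are parts (1)--(4) of \cite[Assumption 3.7]{BTW}, where $\varphi(D)$ is called $\Phi$.

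\begin{assumption}\label{as}
The embedding has these properties.
\begin{enumerate}
\item Distinct vertices are more than $3r=\frac{9R}2+6$ apart.
\item Each vertex is more than $r+2=\frac{3R}2+4$ from the edges not containing it.
\item Disjoint edges are more than $5$ apart.
\item Edges with a common vertex meet at an angle of at least $\varphi(D)$.
\end{enumerate}
\end{assumption}

The corrected fifth condition concerns an obtuse angle $\alpha$ at a degree $2$ vertex:
\begin{equation}\label{eq:star}
L(\alpha)>T. \tag{$5^*$}
\end{equation}
We compare it with the printed condition in Section \ref{sec:angle}.

By (1) and (2), the samples within $1$ of an isolated vertex are more than $r$ from all other samples. They have vertex type, form a vertex cluster of their own, and affect no other test or cluster below. We may therefore assume that $G$ has no isolated vertices, so that every sample lies in $P_e$ for some edge $e$.

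\begin{definition}[Bridges and anchors]
A \emph{bridge} between distinct edges $e,e'$ is a pair $p\in P_e$, $q\in P_{e'}$ with $\|p-q\|\le3$. We allow $p=q$. A sample $p$ is an \emph{anchor} at the vertex $v$ if $\|p-v\|\le1$, or if there is a bridge $p,q$ between two edges at $v$ with $\|p-v\|\le\|q-v\|$.
\end{definition}

Anchors belong to the analysis only, and the algorithm does not need to find them. We use three immediate facts.
\begin{itemize}
\item[(F1)] Every vertex has an anchor. Every bridge contains an anchor, because its two edges share a vertex by (3).
\item[(F2)] The anchors at $v$ lie in $B_D(v)$, by (4) and Lemma \ref{lem:sep}.
\item[(F3)] If $X\subset P$ contains no bridge and $\Gr_3(X)$ is connected, then $X$ lies in one set $P_e$ and meets no other.
\end{itemize}

\begin{proposition}\label{prop:vertex}
Let $v$ be a vertex. If $v$ has degree $2$ and an obtuse angle, assume \eqref{eq:star} for that angle. Then every anchor $p$ at $v$ has vertex type.
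\end{proposition}

\begin{proof}
We have $\|p-v\|\le D$. By (2), only edges at $v$ meet $B_{R+2}(p)$, and by (1) their other ends lie outside this ball. Each such edge $e$ leaves $B_R(p)$ at a single point $n_e$. Choose a sample $z_e$ within $1$ of $n_e$, so that $z_e\in P_e\cap S(p)$. Let $a_e$ be the unit vector along $e$ pointing away from $v$.

\emph{The ball.} The set $K=|G|\cap B_R(p)$ is a union of segments from $v$. So $\Gr_2(P_K)$ is connected, and $P_K\subset B_{R+1}(p)$. Any other sample $x\in B_{R+1}(p)$ lies in some $P_e$ and projects orthogonally to a point of $e$ beyond $n_e$. Let $h\le D$ be the distance from $p$ to the line of $e$, and put
\[
\tau=\langle n_e-p,a_e\rangle=\sqrt{R^2-h^2}\ge\tfrac{\sqrt3}2R,\qquad t=\langle x-p,a_e\rangle>\tau .
\]
The part of $x-p$ orthogonal to $a_e$ has squared length at least $h^2-2h$, so
\[
t^2\le(R+1)^2-h^2+2h\le\tau^2+3R\le(\tau+\sqrt3)^2 .
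\]
Thus $\|x-n_e\|^2\le 3+1$, and $x$ is within $3$ of $z_e\in P_K$. Hence $\Gr_3(P\cap B_{R+1}(p))$ is connected.

\emph{The shell.} Points of $S(p)$ are at distance at least $R-1-D=D$ from $v$, with equality possible only at $2v-p$. By Lemma \ref{lem:sep}, $P\cap S(p)$ contains no bridge. By (F3), the $z_e$ lie in different components of $\Gr_3(P\cap S(p))$. Suppose that there are exactly two components, as otherwise we are done. Then $\deg v\le2$, and the components lie in $P_e$ and $P_{e'}$, where $e,e'$ are the edges at $v$ (equal if $\deg v=1$). Since $p$ is an anchor, we can name them so that $d(p,e)\le1$ and $d(p,e')\le4$.

Take $x$ in the first component, and let $\tilde x,\tilde p$ be the points of $e$ nearest to $x,p$. The segment from $v$ to $\tilde p$ lies in $B_D(p)$, while $\|\tilde x-p\|\ge R-2>D$. So $\tilde x-\tilde p$ is a positive multiple of $a_e$, and $x-p$ is within $2$ of it. Likewise, for $x'$ in the second component, $x'-p$ is within $5$ of a positive multiple of $a_{e'}$.

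Let $\alpha$ be the larger of $\pi/2$ and the angle between $a_e$ and $a_{e'}$. Lemma \ref{lem:angle} gives
\[
\langle x-p,x'-p\rangle\ge L(\alpha)>T,
\]
by \eqref{eq:star} if $\alpha>\pi/2$, and by $-7(R+1)>T$ if $\alpha=\pi/2$. Averaging over $x$ and $x'$ finishes the proof.
\end{proof}

For the opposite direction we follow the idea of \cite[Proposition 3.11]{BTW}.

\begin{proposition}\label{prop:edge}
A sample $p$ with no anchor in $B_{R+2}(p)$ has edge type.
\end{proposition}

\begin{proof}
The ball $B_{R+1}(p)$ contains no vertex and no bridge. We may assume that $\Gr_3(P\cap B_{R+1}(p))$ is connected, so by (F3) all its samples lie in one set $P_e$. Let $a$ be a unit vector along $e$, and put $t(x)=\langle x-p,a\rangle$. The edge crosses $\partial B_R(p)$ at two points $n_\pm$, with $R-\frac12\le\pm t(n_\pm)\le R$. Choose samples $z_\pm\in S(p)$ within $1$ of them.

For $x\in P\cap S(p)$, the part of $x-p$ orthogonal to $a$ has length at most $2$. Hence
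\[
R-\tfrac32\le\sqrt{(R-1)^2-4}\le|t(x)|\le R+1 .
\]
So $x$ is within $\sqrt{9/4+1}<2$ of $n_\pm$, and within $3$ of $z_\pm$, where the sign is that of $t(x)$. Samples of opposite signs are at least $2R-3$ apart, so the two signs give exactly two components. For $x,x'$ of opposite signs,
\[
\langle x-p,x'-p\rangle\le t(x)t(x')+4\le 8-(R-1)^2=T,
\]
and the same bound holds for the averages.
\end{proof}

\section{The Algorithm and Its Correctness}\label{sec:alg}

The clustering stage \cite[Definition 4.5]{BTW} can be applied to any set of marked samples. Two sets of samples \emph{touch} if their distance is less than $3$. A set \emph{spans} an edge if it contains a sample within $1$ of its midpoint.

\begin{definition}[Clustering]\label{def:recover}
Let $P_0\subset P$ and $P_1=P\setminus P_0$. Move from $P_1$ to $P_0$, simultaneously, all components of $\Gr_3(P_1)$ that touch exactly one component of $\Gr_r(P_0)$. Call the resulting sets $\widetilde P_0$ and $\widetilde P_1$. We say that $P_0$ \emph{recovers} $G$ if:
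\begin{itemize}
\item[(i)] the components of $\Gr_r(\widetilde P_0)$ are the sets $\widetilde P_0\cap B_r(v)$, one for each vertex $v$;
\item[(ii)] each edge $e$ is spanned by exactly one component $A_e$ of $\Gr_3(\widetilde P_1)$, and $e\mapsto A_e$ is a bijection onto these components;
\item[(iii)] $A_e$ touches $\widetilde P_0\cap B_r(v)$ if and only if $v$ is an end of $e$.
\end{itemize}
\end{definition}

These are the conclusions of \cite[Theorem 4.7]{BTW} and of the incidence statement following it.\footnote{The last sentence of that theorem has threshold $r$ on $\widetilde P_1$, while its proof and the algorithm use $3$. The threshold $T$ is the one in the definitions to which the theorem refers; the pseudocode has $-7$ for $+7$.} They say that the clusters, with touching as incidence, form a graph isomorphic to $G$.

\begin{proposition}\label{prop:cluster}
If $P_0$ contains every anchor, and every point of $P_0$ is within $R+\frac52$ of an anchor, then $P_0$ recovers $G$.
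\end{proposition}

\begin{proof}
By (1), the balls $B_r(v)$ around the vertices are more than $r$ apart. By (2), $P_e$ meets only those centred at the ends of $e$.

\emph{Vertices.} As $D+R+\frac52=r$, a sample within $R+\frac52$ of an anchor at $v$ lies in $B_r(v)$. The anchors at $v$ form a non-empty set of diameter at most $2D<r$. So the components of $\Gr_r(P_0)$ are the sets $C_v=P_0\cap B_r(v)$.

\emph{Edges.} By (F1) and (F3), each component of $\Gr_3(P_1)$ lies in one set $P_e$ and meets no other. Fix $e=\overline{uv}$ and put
\[
F_e=P_e\setminus\big(B_r(u)\cup B_r(v)\big)\subset P_1 .
\]
Let $K$ be the part of $e$ more than $r+1$ from both ends. It contains the midpoint, and $P_K\subset F_e$. Any $x\in F_e$ projects orthogonally to a point of $e$ more than $\sqrt{r^2-1}>r-\frac12$ from both ends. So $x$ is within $\sqrt{9/4+1}<2$ of a point of $K$, and within $3$ of $P_K$. By Lemma \ref{lem:chain}, $F_e$ lies in a single component $A_e$ of $\Gr_3(P_1)$. This is the only component spanning $e$, and different edges give different components.

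\emph{Incidence.} Let $H$ be the half of $e$ from its midpoint to $v$. By Lemma \ref{lem:chain}, $\Gr_2(P_H)$ contains a path from $F_e$ to an anchor at $v$. The first point of $P_0$ on this path is within $2$ of $A_e$. It belongs to $C_v$, since $P_H$ misses $B_r(u)$. Thus $A_e$ touches $C_v$, and similarly $C_u$. On the other hand, a sample within $3$ of $A_e$ either lies in $P_e$, or forms a bridge with a point of $P_e$ and so is within $D+3<r$ of $u$ or $v$. In neither case does it lie in $B_r(w)$ for a third vertex $w$.

\emph{The remaining components.} Any other component $A\subset P_e$ misses $F_e$. It therefore lies in one of the two balls, say $B_r(v)$, and can touch only $C_v$. It is within $2$ of $P_0$, because $\Gr_2(P_e)$ is connected and contains an anchor. So it does touch $C_v$.

The components that are moved are therefore exactly those other than the $A_e$. Each lies in a ball $B_r(v)$ and is joined to $C_v$. Properties (i)--(iii) follow.
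\end{proof}

The proof also shows that the output is the same if touching is defined by distance at most $3$, or if incidences are read off the sets $C_v$, as in \cite[Algorithm 2]{BTW}.

\begin{theorem}\label{thm:main}
Let $R\ge12$, let $|G|$ satisfy Assumption \ref{as}, and let \eqref{eq:star} hold for every obtuse angle at a degree $2$ vertex. Then, for any $1$-sample of $|G|$, the set of samples of vertex type recovers $G$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:vertex} and \ref{prop:edge} give the two hypotheses of Proposition \ref{prop:cluster}.
\end{proof}

\section{The Printed Angle Bound}\label{sec:angle}

Part (5) of \cite[Assumption 3.7]{BTW} asks that the angle $\alpha$ at each degree $2$ vertex satisfy
\begin{equation}\label{eq:five}
\alpha\le\Psi:=\pi-\arctan\frac N6+\arcsin\sigma, \tag{5}
\end{equation}
where
\[
N=R+3,\qquad \sigma=\frac{R^2-4R-9}{(R+1)\sqrt{R^2+6R+34}}=\frac{R-5-\frac4{R+1}}{\sqrt{N^2+25}} .
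\]

\subsection{A Counterexample}

For obtuse $\alpha$, the proof of \cite[Lemma 2.2]{BTW} bounds the inner product from below by
\[
(R+1)\big((R+3)\cos\alpha-5\sin\alpha-2\big),
\]
and needs this to exceed $T$. This expression is at most $L(\alpha)$, so \eqref{eq:star} holds whenever that requirement is met. In the next line of that proof, two terms are combined into a single sine with $-5\sin\alpha$ replaced by $+5\sin\alpha$. At $R=12$ the displayed bound supports angles up to about $96.6^\circ$, and \eqref{eq:star} allows about $97.8^\circ$, whereas $\Psi\approx136.8^\circ$. The error affects the statement as well as the proof.

\begin{proposition}\label{prop:counter}
For $R=12$ and $R=13$, there are a graph satisfying Assumption \ref{as} and \eqref{eq:five}, a vertex $v$ and a $1$-sample with the following property. If $P_0$ is the set of samples of vertex type, then no component of $\Gr_r(\widetilde P_0)$ lies in $B_r(v)$.
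\end{proposition}

\begin{proof}
Take two edges of length $100$ meeting at $v$ at $135^\circ$. The hypotheses hold, as $\varphi(D)<53^\circ$ and $\Psi>136^\circ$ for both values of $R$. Cut each edge into intervals of length $1/100$, numbered from $v$, and place $M^j$ samples in the interior of the $j$th. In any subsegment of length at least $1$, all but a proportion $O(1/M)$ of the samples lie in the last two intervals it meets. For large $M$, their average is therefore within $0.1$ of the end farther from $v$.

Let $p=v+sa$ be a sample with $s\le r$, where $a$ is the unit vector along its edge. Distance from $p$ increases along $|G|$ in both directions. So $|G|\cap B_{R+1}(p)$ is one arc, and $|G|\cap S(p)$ consists of two arcs of length at least $2$, which give the two components of $\Gr_3(P\cap S(p))$. The arc in the direction $a$ has average $q_1=p+\lambda a$, with $\lambda\ge R+0.9$. The other average satisfies
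\[
\langle q_2-p,a\rangle\le-(R+0.9)/\sqrt2 .
\]
Indeed, if $s\le R-1$, the second arc lies on the other edge, so $q_2-p$ has length at least $R+0.9$ and is within $45^\circ$ of $-a$. If $s>R-1$, every point $x$ of that arc has $\langle x-p,a\rangle\le-(R-1)$.

Hence $\langle q_1-p,q_2-p\rangle\le-(R+0.9)^2/\sqrt2$. This is below $-117$ for $R=12$, where $T=-113$, and below $-136.6$ for $R=13$, where $T=-136$. So $P_0$ misses $B_r(v)$. But every component of $\Gr_r(\widetilde P_0)$ contains a point of $P_0$, by construction.
\end{proof}

\subsection{Recovery under the Printed Bound}

We need two numerical properties of $\Psi$.

\begin{lemma}\label{lem:psi}
Let $\pi/2<\alpha\le\Psi$.
\begin{itemize}
\item[(a)] If $R\ge150$, then $L(\alpha)>T$.
\item[(b)] For all $R\ge12$, we have $(R-1)\cos(\alpha/2)>4$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\nu=\sqrt N>12.3$. Since $\sigma\le1-8/N$,
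\[
\pi-\alpha\ge\arccos\sigma-\arctan(6/N)\ge2\arcsin(2/\nu)-6/\nu^2 .
\]
So $X=(R+1)\cos(\alpha/2)\ge(\nu^2-2)(2/\nu-3/\nu^2)\ge2\nu-\frac{10}3$. The half-angle formulas now give
\[
\tfrac12\big(L(\alpha)-T\big)\ge X(X-7)-2\nu^2+2\ge2\nu^2-\tfrac{82}3\nu+\tfrac{328}9>0 .
\]

(b) Put $\theta=2\arcsin\frac4{R-1}<\frac\pi4$. We must show $\Psi<\pi-\theta$, that is, $\arcsin\sigma<\arctan(N/6)-\theta$. Taking sines, this becomes
\[
\sigma\sqrt{N^2+36}<N\cos\theta-6\sin\theta=N-g(R),\qquad g(R)=\frac{32N}{(R-1)^2}+6\sin\theta .
\]
By $\sqrt{1+x}\le1+x/2$, it suffices that
\[
g(R)-\frac4{R+1}+\frac{11(R-5)}{2(N^2+25)}<8 .
\]
The function $g$ is decreasing, with $g(12)<8.04$ and $g(13)<7.33$. So the left side is at most $8.04-\frac4{14}+\frac{88}{500}<8$ for $12\le R\le13$, and at most $7.33+\frac{11}{32}<8$ for $R\ge13$.
\end{proof}

For small $R$ we add a test based on the familiar idea that a corner is not close to any line. Recall that three points are within $\delta$ of a common line exactly when the width of their triangle, which is its smallest altitude, is at most $2\delta$.

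\begin{definition}[Bent samples]
A sample $p$ is \emph{bent} if its component in $\Gr_3(P\cap B_{R+5/2}(p))$ contains three samples forming a triangle of width greater than $2$.
\end{definition}

\begin{theorem}\label{thm:printed}
Let $|G|$ satisfy Assumption \ref{as} and \eqref{eq:five}, and let $P$ be a $1$-sample of $|G|$.
\begin{itemize}
\item[(a)] If $R\ge150$, the set of samples of vertex type recovers $G$.
\item[(b)] If $R\ge12$, the set of samples that are of vertex type or bent recovers $G$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:main} and Lemma \ref{lem:psi}(a). For (b), we check the hypotheses of Proposition \ref{prop:cluster}. The component that makes a sample $p$ bent cannot lie in one set $P_e$. By (F3) and (F1) it contains an anchor, which is within $R+\frac52$ of $p$. In view of Propositions \ref{prop:vertex} and \ref{prop:edge}, it remains to show that an anchor $p$ at a degree $2$ vertex $v$ with obtuse angle $\alpha$ is bent.

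As $\varphi(4)<\pi/2$, Lemma \ref{lem:sep} gives $\|p-v\|\le4$. Put $t=R+\frac32-\|p-v\|\ge9.5$. We claim that $t\cos(\alpha/2)>4$. If $\alpha\le122^\circ$, this holds because $\cos61^\circ>0.48$. Otherwise $\alpha>\varphi(\frac52)$, so $\|p-v\|\le\frac52$ and $t\ge R-1$, and Lemma \ref{lem:psi}(b) applies.

Let $K$ consist of the two segments of length $t$ from $v$ along its edges. Then $p\in P_K\subset B_{R+5/2}(p)$, and $\Gr_2(P_K)$ is connected. The vertex $v$ and the two tips of $K$ form a triangle of width $t\cos(\alpha/2)>4$, so they are not within $2$ of a common line. Samples chosen within $1$ of these three points are therefore not within $1$ of a common line, and $p$ is bent.
\end{proof}

\section{Future Directions}

We have not determined the ratios $13<R/\varepsilon<150$ for which the unmodified algorithm is correct under the printed hypotheses, and the constant $150$ is not optimised. Proposition \ref{prop:cluster} does not depend on how samples are marked, so it can be used with other local tests, which may detect flatter corners. It would also be interesting to know whether anchors can shorten the analysis of $2$-complexes in \cite{B}.

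\end{document}
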